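# A Short Convergence Proof for Asynchronous Parallel Algorithms in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Cannelli, Facchinei, Kungurtsev, and Scutari for their asynchronous block-descent method AsyFLEXA. Almost sure stationarity and iteration complexity both follow from one estimate: the expected squared stationarity residuals have a finite sum. Its proof needs no Lyapunov function, no martingale convergence theorem, and no regularity theory for the best-response map. We recover the original complexity bound, with its constants, for every delay bound $\delta\ge1$. For $\delta=0$ we show that the original bound can fail, and we correct it. The same proof covers nonconvex constraints.

## 1 Introduction

This paper concerns asynchronous block methods for the problem

$$
\min_{x=(x_1,\dots,x_N)}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),\qquad x_i\in\mathcal X_i,\quad i=1,\dots,N. \tag{P}
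$$

Here $f$ is smooth but need not be convex, and the $g_i$ are convex but need not be smooth.

In the algorithm AsyFLEXA of Cannelli, Facchinei, Kungurtsev, and Scutari [2], each iteration changes one block, using a strongly convex model built from outdated information. The block index and the delays may depend on each other and on the whole past. The main result, [2, Theorem 1], has three parts: limit points are almost surely stationary, the objective values converge, and an explicit $\mathcal O(1/\epsilon)$ complexity bound holds. The proof of the first two parts combines a Lyapunov function, a supermartingale theorem, and imported properties of the best-response map. A second, longer argument treats complexity.

**Major contributions.**

1. *One estimate for convergence and complexity.* Two elementary lemmas and three short steps bound the sum of the expected squared residuals (Theorem 1). Probability enters through a single conditional expectation. The main device is to follow each block until it is *either updated or likely to be updated*. The block does not move before then, and including the first alternative costs nothing in expectation.

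2. *The original statement, with its constants.* Theorem 1 allows a larger range of stepsizes than [2], and its bound has no explicit dependence on $N$. Corollary 1 converts the estimate into the bound of [2]. A correction is needed when $\delta=0$, as Proposition 1 shows.

3. *Nonconvex constraints by the same argument.* The extension in [2, Theorem 2] requires no new estimates (Theorem 2).

**Related work.** We know of no other proof of the theorem in the generality of [2]. Several of our ingredients are known.

- *On delays.* Summing perturbed descent inequalities to obtain square-summable steps is the method of Bertsekas and Tsitsiklis [1, Section 7.5]; see also [6, 8, 10]. These works, like the later analysis [3], require every block to be updated in every window of fixed length. Sun, Hannah, and Yin [5] treat smooth unconstrained problems with dependent indices and delays, using a Lyapunov function. Stepsizes of order $1/\delta$ already appear in this literature.
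- *On residuals.* Bounding the residual by the step through two optimality conditions is standard [2, 7]. Lemma 2 is a first-order form of the symmetry of the Hessian. A pairwise version of this symmetry is used in [8], and the resulting bound is akin to the restricted Lipschitz condition of [4].
- *On sampling.* The idea of comparing a block's residual with its value at a later, favorable iteration comes from [2]. We change the choice of that iteration. For methods without delays, Yang [9] transfers summability from the selected blocks to all blocks by a conditional Borel–Cantelli argument.

**Notation.** Norms are Euclidean, $\nabla_i$ is the gradient with respect to block $i$, and $\mathcal X\triangleq\prod_i\mathcal X_i$. The function $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere. Statements attributed to [2] refer to its arXiv version dated April 2018.

## 2 Asynchronous Algorithmic Framework

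The constraints are convex until Section 5.

**Assumption A (On the problem).**

- **(A1)** The sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are nonempty, closed, and convex.
- **(A2)** $f$ is $C^1$ on a neighborhood of $\mathcal X$.
- **(A3)** Every $\nabla_if$ is $L_f$-Lipschitz on $\mathcal X$.
- **(A4)** Every $g_i$ is convex and continuous on $\mathcal X_i$.
- **(A5)** $F^*\triangleq\inf_{\mathcal X}F>-\infty$.

In [2] the $g_i$ are also Lipschitz and $F$ is coercive. We need neither property.

**Assumption B (On the surrogates).** The functions $\tilde f_i:\mathcal X_i\times\mathcal X\to\mathbb R$, with gradients taken in the first argument, satisfy the following for all $y\in\mathcal X$ and $z\in\mathcal X_i$.

- **(B1)** $\tilde f_i(\cdot\,;y)$ is $C^1$ near $\mathcal X_i$ and $c$-strongly convex on $\mathcal X_i$, with $c>0$.
- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_if(y)$.
- **(B3)** $\nabla\tilde f_i(z;\cdot)$ is $L_B$-Lipschitz.
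- **(B4)** $\nabla\tilde f_i(\cdot\,;y)$ is $L_E$-Lipschitz.

**Algorithm 1 (AsyFLEXA [2]).** Fix $x^0\in\mathcal X$ and $\gamma\in(0,1]$, and put $x^l=x^0$ for $l<0$. At iteration $k\ge0$, an index $i^k$ and a vector $d^k$ of nonnegative integer delays are realized. With $i=i^k$ and $\tilde x^k\triangleq(x_j^{k-d_j^k})_{j=1}^N$, compute

$$
\hat x_i(\tilde x^k)\triangleq\operatorname*{argmin}_{z\in\mathcal X_i}\ \tilde f_i(z;\tilde x^k)+g_i(z), \tag{1}
$$

and set

$$
x_i^{k+1}=x_i^k+\gamma\big(\hat x_i(\tilde x^k)-x_i^k\big),\qquad x_j^{k+1}=x_j^k\quad(j\ne i). \tag{2}
$$

Since $\mathcal X$ is a product of convex sets, it contains every $x^k$ and $\tilde x^k$.

## 3 AsyFLEXA: Probabilistic Model

Let $\mathcal F^k$ be the $\sigma$-algebra generated by $(i^0,d^0),\dots,(i^k,d^k)$, with $\mathcal F^{-1}$ trivial. Then $x^k$ is $\mathcal F^{k-1}$-measurable. Write $p_i^k\triangleq\mathbb P(i^k=i\mid\mathcal F^{k-1})$.

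**Assumption C (On the probabilistic model).** There are integers $\delta\ge0$ and $T\ge1$, and a number $p\in(0,1]$, such that for all $i$ and $k$:

- **(C1)** $d_i^k\le\delta$.
- **(C2)** Almost surely, $p_i^t\ge p$ for some $t\in\{k,\dots,k+T\}$.
- **(C3)** $d^k_{i^k}=0$.

The iteration $t$ in C2 may depend on the sample path. This is the model of [2], where $p$ and $c$ are called $p_{\min}$ and $c_{\tilde f}$.

## 4 AsyFLEXA: Convergence Results

Let $G_i\triangleq g_i+\iota_{\mathcal X_i}$ and $\operatorname{prox}_{G_i}(y)\triangleq\operatorname{argmin}_z\{G_i(z)+\frac12\|z-y\|^2\}$. The stationarity measure of [2] is $M_F=(M_1,\dots,M_N)$, where

$$
M_i(x)\triangleq x_i-\operatorname{prox}_{G_i}\big(x_i-\nabla_if(x)\big). \tag{3}
$$

It is continuous, and its zeros are exactly the stationary solutions of (P). Let $K_\epsilon$ be the first $k$ with $\mathbb E\|M_F(x^k)\|^2\le\epsilon$, and put

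$$
\Delta\triangleq F(x^0)-F^*,\qquad \lambda\triangleq\min\{L_f,L_B\}.
$$

**Theorem 1.** *Let Assumptions A–C hold, and suppose that*

$$
\theta\triangleq\frac{\gamma L_f}{c}\sqrt{\delta^2+\tfrac13}<1. \tag{4}
$$

*Then:*

*(a) almost surely, all limit points of $\{x^k\}$ are stationary solutions of (P);*

*(b) $\{F(x^k)\}$ converges on every sample path;*

*(c) for every $\epsilon>0$,*

$$
\epsilon K_\epsilon\le\sum_{k=0}^\infty\mathbb E\|M_F(x^k)\|^2\le\left((1+\theta)(1+L_E)\sqrt{\frac{T+1}{p}}+\gamma\lambda T\right)^2\frac{\Delta}{\gamma c(1-\theta)}. \tag{5}
$$

*Proof.* See Section 7.2. ∎

The complexity bound of [2] is written in terms of the following quantities, none of which is used to prove Theorem 1:

$$
\rho\triangleq\gamma\Big(c-\gamma L_f\big(1+\tfrac{\delta^2}2\big)\Big),\qquad
\tilde F^k\triangleq F(x^k)+\frac{\delta L_f}{2}\sum_{l=k-\delta}^{k-1}(l-k+1+\delta)\|x^{l+1}-x^l\|^2,
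$$

$$
\nu_i^k\triangleq\max_{k\le l\le k+T}\#\{t\ge0:\ l-\delta\le t<l,\ i^t=i\},\qquad
B\triangleq\sum_{k=0}^{K_\epsilon}\mathbb E\sum_{t=\max\{0,k-\delta\}}^{k+T-1}\nu^k_{i^t}\,\big(\tilde F^t-\tilde F^{t+1}\big).
$$

The counters $\nu_i^k$ are denoted by $M_i^k$ in [2].

**Corollary 1 (Theorem 1 of [2]).** *Let Assumptions A–C hold, and suppose that $\gamma<c/(L_f+\delta^2L_f/2)$. Then (4) holds, and hence so do (a) and (b). If $\delta\ge1$, then for every $\alpha\in(0,1)$,*

$$
K_\epsilon\le\frac{C_1(T+1)\Delta}{\epsilon}+\frac{C_2\gamma^2B}{\epsilon}, \tag{6}
$$

*where*

$$
C_1\triangleq\frac{2\big(1+(1+L_E)(1+L_B+L_E)+\gamma^2Np\,\alpha^{-1}(1+(L_f+1)^2)\big)}{\rho\,p\,(1-\alpha)},\qquad
C_2\triangleq\frac{2TL_B(1+L_B+L_E)}{\rho\,p\,(1-\alpha)}.
$$

*If $\delta=0$, then (6) holds with the counters $\nu_i^k$ replaced by $1$. It holds without this change when $T\le2N$.*

*Proof.* See Section 7.3. ∎

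For $\delta=0$ the counters vanish, so the uncorrected bound is linear in $T$. This cannot hold in general.

**Proposition 1.** *There are instances satisfying all hypotheses of [2, Theorem 1] with $\delta=0$, in which $C_1$ is fixed, $\Delta<9$, $T$ is arbitrarily large, and $K_1>(T-1)^2/(2\pi)-4$. Thus (6) can fail with $B=0$, and the order $T^2$ in (5) cannot be lowered.*

*Proof.* See Section 7.4. ∎

The discrepancy comes from a step in [2] that bounds $\|x^{k+t}-x^k\|^2$ by the sum of the squared increments. That step can miss a factor $t$ when one block is updated repeatedly.

## 5 Nonconvex Constraints

Let (P′) be Problem (P) with each $\mathcal X_i$ replaced by

$$
\mathcal K_i\triangleq\{z\in\mathcal X_i:\ h_{i,j}(z)\le0,\ j=1,\dots,m_i\},
$$

where the $h_{i,j}$ are $C^1$, and let $\mathcal K\triangleq\prod_i\mathcal K_i$. The hypotheses of [2, Theorem 2] imply the following conditions.

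**Assumption D (On the constraints).**

- **(D1)** A1 and A4 hold. A2, A3, A5, and B hold with $\mathcal K$ in place of $\mathcal X$.
- **(D2)** For each $y\in\mathcal K_i$ there is $z\in\mathcal X_i$ such that $\nabla h_{i,j}(y)^{\mathsf T}(z-y)<0$ whenever $h_{i,j}(y)=0$. This is the primal form of the Mangasarian–Fromovitz condition.
- **(D3)** There are continuous functions $\tilde h_{i,j}:\mathcal X_i\times\mathcal K_i\to\mathbb R$ such that $\tilde h_{i,j}(\cdot\,;y)$ is convex and $C^1$, majorizes $h_{i,j}$, and has the same value and gradient as $h_{i,j}$ at $y$.

Put $\mathcal K_i(y)\triangleq\{z\in\mathcal X_i:\tilde h_{i,j}(z;y)\le0\text{ for all }j\}$. The algorithm AsyFLEXA-NCC of [2] starts from $x^0\in\mathcal K$ and minimizes over $\mathcal K_i(x_i^k)$ in (1). Its residual $M_F^c$ is given by (3) with $G_i=g_i+\iota_{\mathcal K_i(x_i)}$.

**Theorem 2.** *Under Assumptions C and D, the iterates of AsyFLEXA-NCC are feasible. Theorem 1 and Corollary 1 hold with $M_F^c$ in place of $M_F$, where stationary solutions are the KKT points of (P′).*

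*Proof.* See Section 7.5. ∎

## 6 Conclusions

The convergence theory of AsyFLEXA reduces to three facts. The residuals of the updated blocks are square summable on every path. Adding the blocks that are likely to be updated costs a factor $1/p$ in expectation. Any other block stays still for at most $T$ iterations before it joins one of these two groups, and meanwhile its residual changes only through the gradient of $f$.

## 7 Appendix

### 7.1 Preliminaries

We use two textbook facts about a closed proper convex function: its subdifferential is monotone, and its proximal map is nonexpansive. The optimality condition in (3) reads

$$
M_i(x)-\nabla_if(x)\in\partial G_i\big(x_i-M_i(x)\big). \tag{7}
$$

If $\mathcal X$ is a single point, there is nothing to prove. Otherwise B1 and B4 give $c\le L_E$. We may also assume that each $\mathcal X_i$ has nonempty interior, by working in its affine hull. This projects the gradients, and preserves the iterates, $M_F$, and the assumptions with their constants.

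Define the step length $s_k$ and the error $e_k\ge0$ by

$$
s_k\triangleq\|\hat x_{i^k}(\tilde x^k)-x^k_{i^k}\|,\qquad e_k^2\triangleq\|x^k-\tilde x^k\|^2+\tfrac13\gamma^2s_k^2,
$$

with $s_k=0$ for $k<0$. By C1, $x^k-\tilde x^k$ is the sum of some of the increments $x^{l+1}-x^l$ with $k-\delta\le l<k$. These have norms $\gamma s_l$, so

$$
e_k^2\le\gamma^2\Big(\delta\sum_{l=k-\delta}^{k-1}s_l^2+\tfrac13s_k^2\Big). \tag{8}
$$

**Lemma 1 (The updated block).** *For every $k\ge0$,*

$$
F(x^{k+1})\le F(x^k)-\gamma c\,s_k^2+\gamma L_f\,s_ke_k, \tag{9}
$$

$$
\|M_{i^k}(x^k)\|\le(1+L_E)s_k+L_fe_k. \tag{10}
$$

*Proof.* Put $i=i^k$, $v=\hat x_i(\tilde x^k)-x_i^k$, and $\xi=\nabla\tilde f_i(x_i^k+v;\tilde x^k)$. By C3 and B2, $\nabla_if(\tilde x^k)=\nabla\tilde f_i(x_i^k;\tilde x^k)$. Hence optimality in (1), B1, and B4 give, respectively,

$$
-\xi\in\partial G_i(x_i^k+v),\qquad \big(\xi-\nabla_if(\tilde x^k)\big)^{\mathsf T}v\ge cs_k^2,\qquad\|\xi-\nabla_if(\tilde x^k)\|\le L_Es_k. \tag{11}
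$$

By convexity and the first two relations,

$$
g_i(x_i^{k+1})-g_i(x_i^k)\le\gamma\big(g_i(x_i^k+v)-g_i(x_i^k)\big)\le-\gamma\xi^{\mathsf T}v\le-\gamma cs_k^2-\gamma\nabla_if(\tilde x^k)^{\mathsf T}v.
$$

Let $x(u)=x^k+u(x^{k+1}-x^k)$. By C3, $\|x(u)-\tilde x^k\|^2=\|x^k-\tilde x^k\|^2+u^2\gamma^2s_k^2$, whose integral over $[0,1]$ is $e_k^2$. Thus A3 and the Cauchy–Schwarz inequality give

$$
f(x^{k+1})-f(x^k)=\gamma\int_0^1\nabla_if(x(u))^{\mathsf T}v\,du\le\gamma\nabla_if(\tilde x^k)^{\mathsf T}v+\gamma L_fs_ke_k.
$$

Adding the last two displays proves (9).

Next put $m=M_i(x^k)$ and $w=\xi-\nabla_if(x^k)$. Monotonicity of $\partial G_i$, applied to the inclusions in (7) and (11), yields

$$
0\ge2(m+w)^{\mathsf T}(m+v)=\|m\|^2-\|v\|^2-\|w\|^2+\|m+v+w\|^2.
$$

So $\|m\|\le s_k+\|w\|$. Since $\|w\|\le L_Es_k+L_fe_k$ by (11) and A3, we obtain (10). ∎

**Lemma 2 (The other blocks).** *For every $k\ge0$,*

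$$
\sum_{i\ne i^k}\|M_i(x^{k+1})-M_i(x^k)\|^2\le(\gamma\lambda s_k)^2.
$$

*Proof.* Put $j=i^k$, and let $v$ be as above. For $y\in\prod_{i\ne j}\mathcal X_i$, define

$$
\phi(y)\triangleq f(x_j^{k+1},y)-f(x_j^k,y)=\gamma\int_0^1\nabla_jf(x_j^k+u\gamma v,\,y)^{\mathsf T}v\,du.
$$

For fixed $z$, the map $y\mapsto\nabla_jf(z,y)=\nabla\tilde f_j(z;(z,y))$ is $\lambda$-Lipschitz by A3 and B3. So $\phi$ is $\gamma\lambda s_k$-Lipschitz. Hence $\|\nabla\phi\|\le\gamma\lambda s_k$ at interior points, and everywhere by continuity. At $y=(x_i^k)_{i\ne j}$ this says

$$
\sum_{i\ne j}\|\nabla_if(x^{k+1})-\nabla_if(x^k)\|^2\le(\gamma\lambda s_k)^2.
$$

The claim follows from (3), because $x_i^{k+1}=x_i^k$ for $i\ne j$ and the proximal map is nonexpansive. ∎

### 7.2 Proof of Theorem 1

*Step 1: Updated blocks.* Fix a sample path. Summing (8) gives $L_f^2\sum_{k\le K}e_k^2\le\theta^2c^2\sum_{k\le K}s_k^2$ for every $K$. Summing (9) and applying the Cauchy–Schwarz inequality then gives $\gamma c(1-\theta)\sum_{k\le K}s_k^2\le\Delta$. Together with (10) and $c\le L_E$, this yields

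$$
\sum_{k=0}^\infty s_k^2\le S\triangleq\frac{\Delta}{\gamma c(1-\theta)},\qquad\sum_{k=0}^\infty\|M_{i^k}(x^k)\|^2\le(1+\theta)^2(1+L_E)^2S. \tag{12}
$$

In particular, $\sum_ks_ke_k<\infty$. By (9), the sequence $F(x^k)-\gamma L_f\sum_{l<k}s_le_l$ is nonincreasing, and it is bounded below. This proves (b).

*Step 2: Updated or likely blocks.* Define

$$
I^t\triangleq\{i^t\}\cup\{i:\ p_i^t\ge p\},\qquad R_t\triangleq\sum_{i\in I^t}\|M_i(x^t)\|^2.
$$

The probability $\mathbb P(i\in I^t\mid\mathcal F^{t-1})$ equals $1$ if $p_i^t\ge p$, and equals $p_i^t$ otherwise. In both cases it is at most $p_i^t/p$. Since $x^t$ is $\mathcal F^{t-1}$-measurable,

$$
\mathbb ER_t\le\frac1p\,\mathbb E\sum_{i=1}^Np_i^t\|M_i(x^t)\|^2=\frac1p\,\mathbb E\|M_{i^t}(x^t)\|^2. \tag{13}
$$

*Step 3: All blocks.* Fix $k$, and let $\tau_i$ be the first $t\ge k$ with $i\in I^t$. By C2, almost surely $\tau_i\le k+T$, so

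$$
M_i(x^k)=M_i(x^{\tau_i})+\sum_{t=k}^{k+T-1}\mathbf 1_{\{t<\tau_i\}}\big(M_i(x^t)-M_i(x^{t+1})\big).
$$

Stack these identities over $i$ and use the triangle inequality. The first term is controlled because $i\in I^{\tau_i}$. Lemma 2 applies to each of the others, because $k\le t<\tau_i$ forces $i\ne i^t$. We get

$$
\|M_F(x^k)\|\le\Big(\sum_{t=k}^{k+T}R_t\Big)^{1/2}+\gamma\lambda\sum_{t=k}^{k+T-1}s_t.
$$

Now take the $L^2$ norm jointly over the sample path and $k=0,\dots,K$. Each $R_t$ occurs at most $T+1$ times, so Minkowski's inequality, (12), and (13) give

$$
\Big(\sum_{k=0}^K\mathbb E\|M_F(x^k)\|^2\Big)^{1/2}\le(1+\theta)(1+L_E)\sqrt{\frac{(T+1)S}{p}}+\gamma\lambda\sqrt{TW_K}, \tag{14}
$$

where $W_K\triangleq\sum_{k=0}^K\sum_{t=k}^{k+T-1}\mathbb Es_t^2\le TS$.

Letting $K\to\infty$ proves the second inequality in (5). The first holds because every term with $k<K_\epsilon$ exceeds $\epsilon$. Finally, $\sum_k\|M_F(x^k)\|^2$ has finite expectation, so $M_F(x^k)\to0$ almost surely. Continuity of $M_F$ gives (a). ∎

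### 7.3 Proof of Corollary 1

We express $S$ and $W_K$ in (14) through $\rho$ and $B$.

*The term $S$.* With $q=\sqrt{\delta^2+1/3}$, we have $1+\frac{\delta^2}2=\frac56+\frac{q^2}2\ge\frac54q$. Thus $0<\rho\le\gamma c(1-\frac54\theta)$, which implies (4) and $S\le\Delta/\rho$. The identity

$$
2(1-\theta)-(1+\theta)^2\big(1-\tfrac54\theta\big)=(1-2\theta)^2+\tfrac54\theta(1-\theta)^2\ge0
$$

shows also that $(1+\theta)^2S\le2\Delta/\rho$.

*The term $W_K$.* By definition,

$$
\tilde F^{t+1}-\tilde F^t=F(x^{t+1})-F(x^t)+\frac{\gamma^2\delta L_f}{2}\Big(\delta s_t^2-\sum_{l=t-\delta}^{t-1}s_l^2\Big).
$$

Inserting (9), then $2\gamma s_te_t\le\gamma^2s_t^2+e_t^2$, and then (8), we obtain $\tilde F^t-\tilde F^{t+1}\ge\rho s_t^2$. Moreover, $\nu^k_{i^t}\ge1$ for $k\le t<k+T$. For $\delta\ge1$ this follows by taking $l=t+1$ in the definition, and for $\delta=0$ it is the stated replacement. Hence $W_{K_\epsilon}\le B/\rho$.

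Now (14), $\lambda\le L_B$, and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\epsilon K_\epsilon&\le\left((1+L_E)\sqrt{\frac{2(T+1)\Delta}{p\rho}}+L_B\sqrt{\frac{\gamma^2TB}{\rho}}\right)^2\\
&\le(1+L_E+L_B)\left(\frac{2(1+L_E)(T+1)\Delta}{p\rho}+\frac{L_B\gamma^2TB}{\rho}\right)\le C_1(T+1)\Delta+C_2\gamma^2B.
\end{aligned}
$$

If $T\le2N$, bound the last term of (14) by $\gamma L_f\sqrt{2N(T+1)\Delta/\rho}$ instead. The inequality $(a+b)^2\le a^2/(1-\alpha)+b^2/\alpha$ then gives $\epsilon K_\epsilon\le C_1(T+1)\Delta$. ∎

### 7.4 Proof of Proposition 1

For an integer $n\ge3$, let $\eta=2\pi/n$, $\mathcal X=[0,n]\times[-1,1]^2$, $g_i=0$, $x^0=0$, and

$$
f(x)=-\eta x_1+x_2\sin x_1+x_3\cos x_1,\qquad\tilde f_i(z;y)=\nabla_if(y)(z-y_i)+\tfrac12(z-y_i)^2.
$$

The rows of $\nabla^2f$ have norm at most $\sqrt3$ on $\mathcal X$. We may therefore take $L_f=2$, $L_B=3$, $c=L_E=1$, and $\gamma=1/4$. Also $\Delta\le2\pi+2<9$.

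Use no delays, and repeat the index pattern

$$
2,\ \underbrace{1,\dots,1}_{n},\ 3,\ \underbrace{1,\dots,1}_{n}.
$$

Assumption C holds with $\delta=0$, $p=1$, and $T=2n+1$. The constant $C_1$ does not depend on $n$.

As long as $x_2=x_3=0$ and $x_1+\eta\le n$, we have

$$
M_F(x)=\nabla f(x)=(-\eta,\ \sin x_1,\ \cos x_1),
$$

and an update of block 1 increases $x_1$ by $\pi/(2n)$. Block 2 is therefore selected only when $\sin x_1=0$, and block 3 only when $\cos x_1=0$, so neither moves. This regime lasts for all $k\le2n^2/\pi-4$, since then $x_1^k+\eta\le(k+4)\pi/(2n)\le n$. Throughout it, $\|M_F(x^k)\|^2=1+\eta^2>1$.

Hence $K_1>2n^2/\pi-4=(T-1)^2/(2\pi)-4$. With $B=0$, (6) would give $K_1\le9C_1(T+1)$, which is false for large $n$. ∎

### 7.5 Proof of Theorem 2

By D3, $\mathcal K_i(y)$ is closed and convex, and $y\in\mathcal K_i(y)\subseteq\mathcal K_i$. By induction, all segments $[x^k,x^{k+1}]$ and all points $\tilde x^k$ lie in $\mathcal K$.

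Given $y\in\mathcal K_i$, we may take $z$ in D2 from the interior of $\mathcal X_i$, since the inequalities are strict. For small $u>0$, the point $z_u=y+u(z-y)$ is interior to $\mathcal X_i$ and satisfies

$$
h_{i,j}(z_u)\le\tilde h_{i,j}(z_u;y)<0\qquad\text{for all }j.
$$

So the interior of $\mathcal K_i$ is dense in $\mathcal K_i$, and $\mathcal K_i(y)$ has a Slater point.

The function $G_i$ now depends on $x_i$. However, Lemmas 1 and 2 compare subproblems for block $i$ only at base points with the same $i$-th block, and therefore with the same $G_i$. Their proofs are unchanged, with the density just shown justifying the continuity step in Lemma 2. All estimates of Sections 7.2 and 7.3 follow. In particular, $M_F^c(x^k)\to0$ almost surely.

On such a path, let $x^k\to\bar x$ along a subsequence. By continuity of the $\tilde h_{i,j}$, any Slater point $z$ of $\mathcal K_i(\bar x_i)$ lies in $\mathcal K_i(x_i^k)$ for all large $k$ in the subsequence. Testing (7) at $z$ and passing to the limit gives

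$$
g_i(z)+\nabla_if(\bar x)^{\mathsf T}(z-\bar x_i)\ge g_i(\bar x_i).
$$

Slater points are dense in $\mathcal K_i(\bar x_i)$ by convexity, so $\bar x_i$ minimizes the left-hand side over that set. By Slater's condition, the KKT conditions of these convex programs hold at $\bar x$. By D3, they are the KKT conditions of (P′). ∎
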